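# Scaling Laws Beyond Gaussian Sketches: A Sharp Threshold for Multiple and Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The test loss of large language models falls as a power of model size and data size. The standard rigorous model of this effect is regression on $m$ Gaussian-sketched features. When the covariance eigenvalues decay as $i^{-a}$, the loss falls as $m^{-(a-1)}$. For kernel features, however, a dense Gaussian sketch is too expensive to apply.

We determine when the law survives for the class of all unbiased sketches that estimate inner products with variance $O(1/m)$. This class includes CountSketch, TensorSketch and the randomized Hadamard sketch. If the model concatenates $s$ independent sketches from the class, its worst-case model-size exponent is exactly
$$\min\{a-1,\ a(1-2^{-s})\},$$
and the Gaussian law holds throughout the class if and only if $a<2^s$.

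The same doubling removes the quadratic cost of variance-based sketching. With $s$ blocks, order $k^{2^s/(2^s-1)}$ rows are sufficient, and in the worst case necessary, for rank-$k$ approximation. With $\log_2\log_2 k+O(1)$ blocks, $O(k/\epsilon)$ rows give relative error $1+\epsilon$, and this number of blocks is optimal to leading order. For polynomial kernels of any degree, the resulting features take nearly input-sparsity time to compute.

## 1 Introduction

The design of large language models is guided by scaling laws, which predict test loss from the numbers of parameters and samples [KMH+20, HBM+22]. Lin, Wu, Kakade, Bartlett and Lee [LWK+24] proved such a law for sketched linear regression trained by one-pass stochastic gradient descent (SGD):
$$\text{loss}=\sigma^2+\Theta(m^{1-a})+\Theta\big((\gamma n_{\rm eff})^{-(a-1)/a}\big).$$
Here $\gamma$ is the step size and $n_{\rm eff}$ is the effective sample size. Chen, Guo, Li, Liang, Shi and Song [CGL+25] took this analysis to multiple and kernel regression, and asked how the choice of sketch affects it.

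That question is central in the kernel setting. The sketch plays the role of the architecture, and both papers take it to be dense and Gaussian. For a degree-$q$ polynomial kernel on $\mathbb R^{d_0}$, such a sketch has $md_0^q$ entries. Practical replacements such as TensorSketch have strongly dependent entries, and their standard guarantee is only a variance bound for inner products.

The usual arguments turn a variance bound into the exponent $(a-1)/2$ or $(a-1)/a$. Repeating the sketch $s$ times improves the latter to $s(a-1)/(s+a-1)$. None of these reaches $a-1$. This leads to the question:

> *When does a variance bound on the sketch force the Gaussian scaling law?*

We find that each additional independent sketch doubles the range of spectra for which it does. The contributions are these.

- We prove that the Gaussian law holds for every stack of $s$ variance-bounded sketches exactly when $a<2^s$, and we find the worst-case exponent beyond that threshold (Theorem 4.5).
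- We give generalization bounds for arbitrary spectra and any number of outputs, without Gaussian features (Theorem 4.4).
- We find the trade-off between rows and independent blocks for multiple regression and low-rank approximation (Theorem 4.6).
- We obtain fast polynomial-kernel features with all these guarantees (Corollary 4.7).

| Independent blocks $s$ | 1 | 2 | 3 | doubly logarithmic |
|---|---|---|---|---|
| Gaussian law guaranteed for | $a<2$ | $a<4$ | $a<8$ | every $a$ |
| Rows for rank $k$ | $k^2$ | $k^{4/3}$ | $k^{8/7}$ | $k$ |

**Roadmap.** Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the results. Sections 5, 6 and 7 bound the approximation, bias and excess errors. Section 8 lists what remains open.

## 2 Related Work

### 2.1 Scaling Laws

Sketched regression with a power-law spectrum was developed as a model of neural scaling in [MRS22, BAP24, LWK+24]. Later work varies the optimizer [KSY26], the batch schedule [CZZ26] or the regression problem [CGL+25]. We vary the sketch. Our treatment of SGD is the bias–variance argument of [WZB+22, LWK+24], which we include for completeness. The new arguments are in Section 5.

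### 2.2 Sketching for Regression Problems

Sketched regression and low-rank approximation are usually analyzed through subspace embeddings [Sar06] or their one-sided version, subspace injections [CEMT25]. A Gaussian sketch needs $O(k/\epsilon)$ rows for rank-$k$ approximation [HMT11]. A variance bound gives $O(k^2+k/\epsilon)$ rows, and the quadratic term is necessary for one CountSketch; see [Woo14].

For stacks of fully random CountSketches, $O(k)$ rows and $O(\log k)$ blocks give an embedding [Hei26]. Constantly many blocks do not give constant injectivity at that size [HRT26]; see also [BBG+26]. These analyses use the specific distribution of the sketch.

TensorSketch [Pag13, PP13] was analyzed in [ANW14], with a number of rows quadratic in $k$. The recursive sketches of [AKK+20] use either $O(qk^2/\epsilon^2)$ or $\widetilde O(q^4k/\epsilon^2)$ rows, where $k$ is the statistical dimension. The dependence of the running time on $q$ was improved for dense inputs in [SWYZ21]. Khatri–Rao and tensor-train sketches attain linear or nearly linear dependence on $k$ with dense factors [CEMT25, BM26, CDF26]. Embeddings give spectral guarantees, which we do not claim. Our results concern prediction loss and Frobenius error.

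Three earlier ideas are close to our proofs:

- Adaptive sampling treats the residual of one round as the input of the next, and reduces additive error geometrically [DRVW06].
- Tables of decreasing size appear in multilevel hashing, which needs $\log\log k$ levels [BK90], and in sparse recovery [GLPS10]. Lemma 5.4 is an analogue for arbitrary subspaces and sketches.
- Linear hash families can defeat cuckoo hashing [DS09]. Our lower bound uses the same kind of additive structure.

## 3 Preliminaries

Section 3.1 fixes notation, and Section 3.2 defines the sketches. Sections 3.3 and 3.4 describe the regression model and its training.

### 3.1 Notations

We write $[k]=\{1,\dots,k\}$ and $t\vee u=\max\{t,u\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The number of nonzero entries of $x$ is $\operatorname{nnz}(x)$.

For a positive semidefinite matrix $A$ with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, put
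$$N_A(t):=\#\{i:\lambda_i(A)>t\},\qquad F_A(t):=\sum_i\min\{\lambda_i(A),t\}.$$
Then $F_A(ct)\le cF_A(t)$ for $c\ge1$, and $F_A\le F_B$ whenever $A\preceq B$.

### 3.2 Useful Definitions and Lemmas

**Definition 3.1 (Variance-bounded sketch).** Let $S\in\mathbb R^{m\times d}$ be random, and put $\Delta=S^\top S-I$. We say that $S$ has *variance at most $v$* if $\mathbb E\Delta=0$ and
$$\mathbb E(u^\top\Delta w)^2\le v\|u\|^2\|w\|^2\qquad\text{for all }u,w\in\mathbb R^d.$$
For $\kappa\ge1$, we call $S$ a *$\kappa$-sketch* if it has variance at most $\kappa/m$.

Summing over the rows of a fixed matrix $X$ and the columns of a fixed matrix $Y$ gives
$$\mathbb E\|X\Delta Y\|_F^2\le v\|X\|_F^2\|Y\|_F^2.\tag{1}$$
Gaussian sketches and CountSketch have $\kappa=2$. The randomized Hadamard sketch has $\kappa\le3$, and degree-$q$ TensorSketch has $\kappa\le3^q+2$ [ANW14].

**Definition 3.2 (Stack).** Let $S_1,\dots,S_s$ be independent $\kappa$-sketches with $m_1,\dots,m_s$ rows, and let $m=\sum_jm_j$. Their *stack* is the matrix $R\in\mathbb R^{m\times d}$ whose $j$-th block of rows is $\sqrt{m_j/m}\,S_j$. It is *balanced* if $m_j=m/s$ for all $j$, and *tapered* if $m_j=\lceil2^{1-j}m_1\rceil$.

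Every stack satisfies $\mathbb E R^\top R=I$.

A *hashing sketch* has one nonzero entry in column $i$, equal to $\varsigma(i)$ and placed in row $h(i)$. The signs $\varsigma(i)$ are uniform, mutually independent, and independent of $h$. CountSketch is the case where $h$ is a uniformly random function.

The *degree-two TensorSketch* with $b$ rows uses two independent CountSketches. It sends coordinate $(i,l)$ to row $h_1(i)+h_2(l)\bmod b$ with sign $\varsigma_1(i)\varsigma_2(l)$.

The following facts are known [ANW14, AKK+20]. We prove them in the form needed here.

**Lemma 3.3 (Variance calculus).**

- Part 1. A hashing sketch with $\Pr[h(i)=h(l)]\le\theta$ for all $i\ne l$ has variance at most $2\theta$.
- Part 2. If $S$ has variance at most $v$, so does $S\otimes I$.
- Part 3. If $S,S'$ are independent with variances at most $v,v'$, then $S'S$ has variance at most $(1+v)(1+v')-1$.
- Part 4. The degree-two TensorSketch with $b$ rows has variance at most $8/b$.

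*Proof.* Unbiasedness is immediate in each case. Let $u,w$ be unit vectors.

**Part 1.** Distinct sign monomials are orthogonal. Hence
$$\mathbb E(u^\top\Delta w)^2\le\theta\sum_{i<l}(u_iw_l+u_lw_i)^2\le2\theta.$$

**Part 2.** Split $u,w$ into slices $u_i,w_i$. The $L^2$ norm of $\sum_iu_i^\top\Delta w_i$ is at most $\sqrt v\sum_i\|u_i\|\|w_i\|\le\sqrt v$.

**Part 3.** The error is the sum of the uncorrelated terms $u^\top\Delta w$ and $(Su)^\top\Delta'(Sw)$. Its second moment is at most $v+v'\,\mathbb E\|Su\|^2\|Sw\|^2\le v+v'(1+v)$.

**Part 4.** Split the sum over distinct index pairs $(i,l)\ne(i',l')$ according to which positions differ. The three resulting sums are orthogonal. Each of the two sums in which one position differs contributes at most $2/b$, by Parts 1 and 2. In the third sum, each sign monomial occurs in four terms, and each collision has probability $1/b$. It therefore contributes at most $4/b$. ∎

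### 3.3 Multiple and Kernel Regression

An example is a pair $(x,y)$ with label $y\in\mathbb R^p$ and features $\phi(x)\in\mathbb R^d$. Multiple regression is the case $\phi(x)=x$, and a general $\phi$ gives kernel regression.

**Definition 3.4 (Generalization error).** For $V\in\mathbb R^{m\times p}$, let
$$\mathcal L_R(V):=\mathbb E_{(x,y)}\|V^\top R\phi(x)-y\|^2.$$
Let $G:=\mathbb E\,\phi(x)\phi(x)^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\tau_k:=\sum_{i>k}\lambda_i$.

A $\kappa$-sketch restricted to a subspace is still a $\kappa$-sketch. We may therefore restrict to the range of $G$ and assume $G\succ0$.

### 3.4 One-pass SGD and Error Decomposition

**Definition 3.5 (One-pass SGD).** Given $n\ge2$ independent examples, let $n_{\rm eff}=\lfloor n/\log_2n\rfloor$ and $\gamma_t=\gamma\,2^{-\lfloor(t-1)/n_{\rm eff}\rfloor}$. Starting from $V_0=0$, set
$$V_t=V_{t-1}+\gamma_tR\phi(x_t)\big(y_t-V_{t-1}^\top R\phi(x_t)\big)^\top.$$
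We write $\rho:=1/(\gamma n_{\rm eff})$.

As in [CGL+25], the loss splits into three terms. The irreducible error is the noise level $\sigma^2$. The approximation error is $\min_V\mathcal L_R(V)-\sigma^2$. The excess error is $\mathcal L_R(V_n)-\min_V\mathcal L_R(V)$. One quantity will control both the approximation error and the bias of SGD.

**Definition 3.6 (Regularized approximation error).** Let $K:=G^{1/2}R^\top RG^{1/2}$, and let $P_0$ be the orthogonal projector onto $\ker K$. Put
$$\mathcal A(\rho):=\operatorname{tr}\big[G\,\rho(K+\rho I)^{-1}\big]\quad(\rho>0),\qquad\mathcal A(0):=\operatorname{tr}[GP_0].$$

## 4 Main Results

Section 4.1 gives the error bounds, the scaling law and the row–block trade-off. Section 4.2 applies them to polynomial kernels.

### 4.1 Scaling Law for Multiple Regression

**Assumption 4.1 (Hypercontractivity).** For some $\alpha\ge1$ and all $u$, we have $\mathbb E\langle u,\phi(x)\rangle^4\le\alpha(u^\top Gu)^2$.

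Gaussian features satisfy this with $\alpha=3$.

**Assumption 4.2 (Well-specified model and prior).** The matrix $W^*\in\mathbb R^{d\times p}$ is independent of the inputs and satisfies $\mathbb EW^*W^{*\top}=I$. The label is $y=W^{*\top}\phi(x)+\xi$, where $\mathbb E[\xi\mid x,W^*]=0$ and $\mathbb E[\|\xi\|^2\mid x,W^*]=\sigma^2$. The sketch is independent of $W^*$ and of the examples.

**Assumption 4.3 (Power law).** For some $a>1$, we have $\lambda_i=\Theta(i^{-a})$ for all $i\le d$, and $d\ge2m$.

Nothing is assumed about the eigenvectors of $G$. We write
$$\mathcal R:=\mathbb E[\mathcal L_R(V_n)\mid R]-\sigma^2$$
for the reducible loss, averaged over $W^*$ and the training examples.

**Theorem 4.4 (Generalization error bounds).** Suppose that:

- Assumptions 4.1 and 4.2 hold.
- $R$ is a stack of $s$ $\kappa$-sketches, with $m<d$ rows in total.
- $0<\delta\le1/10$ and $\gamma\le\delta/(2\alpha\operatorname{tr}G)$.

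Then the following hold with probability at least $1-5\delta$ over $R$.

- Part 1. We have $\mathcal R\ge\mathcal A(0)\ge\tau_m$ and $\mathcal R\ge\frac12\sum_{i:\lambda_i\le\delta\rho/8}\lambda_i$.
- Part 2. If $R$ is balanced, then for constants $c,C>0$ depending only on $s,\kappa,\delta$,
$$\mathcal R\le C\Big(1+\frac{\sigma^2}{\operatorname{tr}G}\Big)F_G(\rho)+C\tau_m+Cm^{1-2^s}\Big(\sum_{cm^{1-2^{-s}}<i\le m}\lambda_i^{2^{-s}}\Big)^{2^s}.$$
- Part 3. If $R$ is tapered, $m_1\ge2$ and $s=\lceil\log_2\log_2(2m_1)\rceil$, then for constants $c,C>0$ depending only on $\kappa,\delta$,
$$\mathcal R\le C\Big(1+\frac{\sigma^2}{\operatorname{tr}G}\Big)F_G(\rho)+2\tau_{\lfloor cm\rfloor}.$$

*Proof.* Since $\mathbb EK=G$, Markov's inequality gives $\alpha\gamma\operatorname{tr}K\le1/2$ with probability at least $1-\delta$.

Let $P$ project onto the eigenvectors of $G$ with eigenvalue above $\rho$. Ky Fan's inequality gives
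$$F_K(\rho)\le\rho N_G(\rho)+\operatorname{tr}[(I-P)K],$$
and the right side has mean $F_G(\rho)$. Thus $F_K(\rho)\le F_G(\rho)/\delta$ with probability at least $1-\delta$.

On these two events, Lemma 7.1 gives
$$\mathsf{Bias}\le\mathcal R\le\mathsf{Bias}+C(1+\sigma^2/\operatorname{tr}G)F_G(\rho),$$
with $\mathsf{Bias}$ as in Definition 6.1. Part 1 now follows from Lemmas 5.1 and 6.3. Lemma 6.2 gives $\mathsf{Bias}\le\mathcal A(\rho)$, so Parts 2 and 3 follow from Lemma 5.3 and Corollary 5.5, respectively. ∎

Under a power law, these bounds are sharp.

**Theorem 4.5 (Scaling law).** In the setting of Theorem 4.4, suppose also that Assumption 4.3 holds and $\gamma n_{\rm eff}\ge1$. Each statement below holds with probability at least $1-6\delta$.

- Part 1. If $a<2^s$, every balanced stack satisfies
$$\mathbb E[\mathcal L_R(V_n)\mid R]=\sigma^2+\Theta(m^{1-a})+\Theta\big((\gamma n_{\rm eff})^{-(a-1)/a}\big).$$
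The tapered stacks of Theorem 4.4 satisfy this for every $a>1$.
- Part 2. If $a>2^s$, every balanced stack satisfies
$$\mathcal R=O\big(m^{-a(1-2^{-s})}+(\gamma n_{\rm eff})^{-(a-1)/a}\big).$$
For every sufficiently large $m$ divisible by $s$, some balanced stack of i.i.d. $4$-sketches satisfies the matching lower bound.
- Part 3. If $a=2^s$, Part 2 holds with the model-size term replaced by $m^{1-a}\log^a(em)$ in the upper bound and by $m^{1-a}\log m$ in the lower bound.

The constants depend only on $a,\kappa,\delta,\sigma^2$, the constants in Assumption 4.3, and, for balanced stacks, $s$. In particular they do not depend on $d$ or $p$.

*Proof.* Put $Q=2^s$. The power law gives $\tau_m=\Theta(m^{1-a})$, $\tau_{\lfloor cm\rfloor}=O(m^{1-a})$ and $F_G(\rho)=O(\rho^{1-1/a})$. The sum in Part 2 of Theorem 4.4 is
$$O(m^{1-a/Q})\ \text{ if }a<Q,\qquad O(\log(em))\ \text{ if }a=Q,\qquad O\big(m^{(1-1/Q)(1-a/Q)}\big)\ \text{ if }a>Q.$$
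Raising it to the power $Q$ and multiplying by $m^{1-Q}$ gives the upper bounds.

For the lower bounds, choose an integer $i_0=\Theta(\rho^{-1/a})$ such that $\lambda_i\le\delta\rho/8$ whenever $i_0\le i\le d$. If $i_0\le m$, then $2i_0\le d$, and Part 1 of Theorem 4.4 gives $\mathcal R=\Omega(\rho^{1-1/a})$. If $i_0>m$, the same bound follows from $\mathcal R\ge\tau_m$. In both cases,
$$\mathcal R=\Omega\big(\mathcal A(0)+\rho^{1-1/a}\big).$$
Now use $\mathcal A(0)\ge\tau_m$ for Part 1, and Corollary 5.7 for Parts 2 and 3. ∎

A footnote in [LWK+24] suggests that the law extends to other sketches. This needs qualification even for ordinary CountSketch, whose approximation error is $\Omega(m^{-a/2})$ for diagonal $G$ (Section 5.4).

Also, the exponentially small failure probability of the Gaussian case is impossible for this class. In a stack of CountSketches, the first two columns coincide with probability at least $(2m)^{-s}$. For diagonal $G$, the approximation error is then at least $\lambda_2$.

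The next theorem needs no statistical or spectral assumptions.

**Theorem 4.6 (Rows versus blocks).** Let $A\in\mathbb R^{d\times k}$ have rank $k$, let $B\in\mathbb R^{d\times p}$, and let $0<\epsilon\le1$. There are block sizes, depending only on $k,\epsilon,\kappa,s$, for each of the following two kinds of stack:

- a balanced stack with any given $s$ and $m=O\big(\kappa s\,(k/\epsilon+k^{2^s/(2^s-1)})\big)$;
- a tapered stack with $s=\lceil\log_2\log_2(40k)\rceil$ and $m=O(\kappa k/\epsilon)$.

For any $\kappa$-sketches of those sizes, Parts 1 and 2 each hold with probability at least $0.9$.

- Part 1. From $A^\top A$, $RA$ and $RB$ one can compute $\widehat X$ with
$$\|A\widehat X-B\|_F^2\le(1+\epsilon)\min_X\|AX-B\|_F^2.$$
- Part 2. Some matrix $\widehat B$ of rank at most $k$, with rows in the row space of $RB$, satisfies
$$\|\widehat B-B\|_F^2\le(1+\epsilon)\min_{\operatorname{rank}Y\le k}\|Y-B\|_F^2.$$

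Conversely:

- Part 3. For any $s$ block sizes with total $m\le(k/2^{s+6})^{2^s/(2^s-1)}$, there are $4$-sketches and a matrix $B$ for which Part 2 fails, for every $\epsilon$, with probability at least $1/2$. In particular, $m=O(k)$ requires $s\ge(1-o(1))\log_2\log_2k$.

*Proof.* Apply Lemma 5.4 with $\delta=1/20$, $\rho=0$ and
$$m_1=\Big\lceil16\kappa\max\big\{k/(\epsilon\delta^2),\ (k/\delta)^{2^s/(2^s-1)}\big\}\Big\rceil.$$
In the tapered case the first term attains the maximum, and $m\le2m_1+s$.

**Part 1.** Let $\mathcal U$ be the column space of $A$, and define $\widehat X$ by $A\widehat X=LRB$. In the orthonormal basis $A(A^\top A)^{-1/2}$, the construction of $L$ uses only $RA(A^\top A)^{-1/2}$.

**Part 2.** Let $\mathcal U$ be spanned by the top $k$ left singular vectors of $B$, and take $\widehat B=LRB$.

**Part 3.** Take $d\ge\max\{k,2m\}$, and let $B$ consist of the first $k$ columns of $I_d$. It suffices to show $\operatorname{rank}(RB)<k$, which is automatic if $k>m$. Otherwise apply Lemma 5.6 with $\delta=1/2$. Its parameter $k_0$ is at most $k$, because $k\ge2^{s+6}m^{1-2^{-s}}$. So with probability at least $1/2$, the stack annihilates a nonzero vector supported in $[k]$.

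If $m\le Ck$ with $C\ge1$, avoiding this obstruction requires $2^s(s+6+\log_2C)>\log_2k$. This gives the last claim. ∎

### 4.2 Scaling Law for Kernel Regression

Only a variance bound is needed, so we can use sketches that never form $\phi(x)$. The construction below is a chain version of the recursive sketch of [AKK+20].

**Corollary 4.7 (Polynomial kernels).** Let $\phi(x)=x^{\otimes q}$. For any block sizes there is a stack $R$ of $20$-sketches such that $R\phi(x)$ can be computed in time
$$O\big(sq\operatorname{nnz}(x)+q^2m\log(2qm)\big).$$
Consequently:

- Part 1. If $x$ is Gaussian, Assumption 4.1 holds with $\alpha=9^q$. Theorems 4.4 and 4.5 therefore apply under their remaining hypotheses.
- Part 2. For any dataset, $O(k/\epsilon)$ oblivious features give the rank-$k$ guarantee of Theorem 4.6 for $B=[\phi(x_1),\dots,\phi(x_n)]$. The time per point is
$$O\big(q\operatorname{nnz}(x)\log\log(40k)+q^2(k/\epsilon)\log(2qk/\epsilon)\big).$$

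*Proof.* To build a block with $m_j$ rows, let $T_2,\dots,T_q$ be independent degree-two TensorSketches with $b=8qm_j$ rows. Set $z_1=x$ and $z_l=T_l(z_{l-1}\otimes x)$. Then apply an independent CountSketch with $m_j$ rows to $z_q$.

This map is linear in $x^{\otimes q}$. By Lemma 3.3, its variance is at most
$$(1+8/b)^{q-1}(1+2/m_j)-1\le e^{3/m_j}-1\le20/m_j.$$
Each $z_l$ is a cyclic convolution of two CountSketched vectors, so it costs $O(\operatorname{nnz}(x)+b\log b)$. Summing over $l$ and $j$ gives the running time.

Part 1 is Gaussian hypercontractivity: $\mathbb Ef^4\le9^q(\mathbb Ef^2)^2$ for every polynomial $f$ of degree at most $q$. Part 2 is Theorem 4.6 with a tapered stack. ∎

Polynomial features can have logarithmic corrections to a power-law spectrum [PXZ26]. These cause no extra loss. If $\lambda_i=\Theta(i^{-a}\log^r(ei))$, $a<2^s$ and $d\ge2m$, then the last term in Part 2 of Theorem 4.4 is still $O(\tau_m)$.

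## 5 Approximation Error Bounds

Section 5.1 describes what one sketch does to a spectrum. Sections 5.2 and 5.3 treat balanced and tapered stacks. Section 5.4 proves the lower bound.

### 5.1 Approximation Error and a Single Sketch

**Lemma 5.1 (Approximation error).**

- Part 1. Under Assumption 4.2, the approximation error has mean $\mathcal A(0)$ over $W^*$. Moreover, $\mathcal A(0)\ge\tau_m$.
- Part 2. For $\rho>0$,
$$\mathcal A(\rho)=\operatorname{tr}\big(G^{-1}+R^\top R/\rho\big)^{-1}=\min_{L\in\mathbb R^{d\times m}}\Big\{\|(I-LR)G^{1/2}\|_F^2+\rho\|L\|_F^2\Big\}.$$

*Proof.* We have $\mathcal L_R(V)=\sigma^2+\|G^{1/2}(W^*-R^\top V)\|_F^2$. Since $G^{1/2}R^\top$ and $K$ have the same range, the approximation error is $\|P_0G^{1/2}W^*\|_F^2$. Its mean is $\operatorname{tr}[GP_0]$, which is at least $\tau_m$ because $\operatorname{rank}P_0\ge d-m$.

The first identity in Part 2 follows by factoring out $G^{1/2}$. For the second, substitute the minimizer $L=GR^\top(RGR^\top+\rho I)^{-1}$ and use the Woodbury identity. ∎

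A variance-bounded sketch may fail on some directions of a large subspace. The next lemma counts those directions.

**Lemma 5.2 (Counting large eigenvalues).** Let $A\succ0$ be fixed, let $S$ have variance at most $v$, and put $A'=(A^{-1}+S^\top S/\eta)^{-1}$. For every $t\ge\eta>0$,
$$\mathbb EN_{A'}(8t)\le8v\,N_A(t)\,\frac{F_A(t)}t.$$

*Proof.* Let $P$ project onto the eigenvectors of $A$ with eigenvalue above $t$. Let $D$ have the same eigenvectors as $A$, with eigenvalues $\min\{1,\lambda_i(A)/t\}^{1/2}$. Put $Y=\|P\Delta D\|_F^2$. By (1),
$$\mathbb EY\le vN_A(t)F_A(t)/t.$$
It therefore suffices to show $N_{A'}(8t)\le8Y$.

At most $4Y$ singular values of $P\Delta D$ exceed $1/2$. Also $PS^\top SP=P+P\Delta P$ and $P\Delta P=P\Delta DP$. Hence at most $4Y$ singular values of $PS^\top$ exceed $\sqrt{3/2}$. Imposing one linear constraint for each of these singular values, we obtain a subspace $\mathcal V$ of codimension at most $8Y$ on which
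$$\|P\Delta z\|\le\tfrac12\|D^{-1}z\|,\qquad\|PS^\top Sz\|\le\sqrt{3/2}\,\|Sz\|.$$

Fix $z\in\mathcal V$ and put $u=(t\,z^\top A^{-1}z)^{1/2}$. The definitions of $P$ and $D$ give
$$\|(I-P)z\|\le u,\qquad\|D^{-1}z\|\le\|Pz\|+u.$$
Since $Pz=PS^\top Sz-P\Delta z$, it follows that $\|Pz\|\le\sqrt6\|Sz\|+u$. Therefore
$$\|z\|^2\le7(\|Sz\|^2+u^2)+u^2\le8t\,z^\top(A')^{-1}z,$$
where the first step uses Cauchy–Schwarz and the second uses $t\ge\eta$.

So $\mathcal V$ intersects trivially the span of the eigenvectors of $A'$ with eigenvalue above $8t$. That span has dimension at most $8Y$. ∎

### 5.2 Upper Bound for Balanced Stacks

If both factors in Lemma 5.2 decay like $t^{-\beta}$, their product decays like $t^{-2\beta}$. We therefore track a power sum of the eigenvalues whose exponent doubles with each block. After $s$ blocks it becomes the trace.

**Lemma 5.3 (Doubling).** Let $R$ be a balanced stack of $s$ $\kappa$-sketches with $m<d$. Let $\rho>0$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $s,\kappa,\delta$, such that with probability at least $1-\delta$,
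$$\mathcal A(\rho)\le C\Big[F_G(\rho)+\tau_m+m^{1-2^s}\Big(\sum_{k<i\le m}\lambda_i^{2^{-s}}\Big)^{2^s}\Big],\qquad k=\lfloor cm^{1-2^{-s}}\rfloor.$$

*Proof.* **Setup.** Define
$$C_0=2s\,8^s,\qquad b_0=3,\qquad b_{j+1}=128\kappa s^2(C_0+b_j)b_j/\delta.$$
Put $\beta_j=2^{j-s}$, $T=2b_sm$ and $c=(2b_s)^{-\beta_0}$. Then $kT^{\beta_0}\le m$.

Both sides of the claim are homogeneous of degree one in $(G,\rho)$. Rescale so that the bracket equals $m$. Then
$$F_G(\rho)\le m,\qquad\tau_m\le m,\qquad\sum_{k<i\le m}\lambda_i^{\beta_0}\le m.\tag{2}$$

Let $A_0=G$ and $A_j=(A_{j-1}^{-1}+S_j^\top S_j/(s\rho))^{-1}$. Then $A_j\preceq G$, and $\mathcal A(\rho)=\operatorname{tr}A_s$ by Lemma 5.1.

Put $\omega_j=8^j(1\vee s\rho)$. By (2), $F_G(1)\le2m$ and $F_G(s\rho)\le sm$. Hence
$$F_{A_j}(\omega_j)\le C_0m\qquad(0\le j\le s).\tag{3}$$
This controls the eigenvalues up to $\omega_j$. For the others, define
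$$Z_j:=\sum_{i:\lambda_i(A_j)>\omega_j}\min\{\lambda_i(A_j),T\}^{\beta_j}=\int_0^TN_{A_j}(t\vee\omega_j)\,\beta_jt^{\beta_j-1}\,dt.$$
Split the sum for $Z_0$ at the indices $k$ and $m$. Since $\omega_0\ge1$, the bounds (2) give $Z_0\le kT^{\beta_0}+m+\tau_m\le b_0m$.

**One step.** Let $j<s$, $0<t\le T$ and $u=t\vee\omega_j$. We claim that
$$F_{A_j}(u)/u\le t^{-\beta_j}(C_0m+Z_j).\tag{4}$$
By (3), the eigenvalues at most $\omega_j$ contribute at most $C_0m/u$, and $u\ge t\vee1\ge t^{\beta_j}$. An eigenvalue $\mu>\omega_j$ contributes
$$\min\{1,\mu/u\}\le\min\{1,\mu/t\}^{\beta_j}\le t^{-\beta_j}\min\{\mu,T\}^{\beta_j}.$$
This proves (4).

Write $\mathbb E_j$ for expectation given $S_1,\dots,S_j$. Then
$$\begin{aligned}
\mathbb E_jZ_{j+1}
&=8^{2\beta_j}\int_0^{T/8}\mathbb E_jN_{A_{j+1}}\big(8(t\vee\omega_j)\big)\,2\beta_jt^{2\beta_j-1}\,dt\\
&\le\frac{128\kappa s}{m}(C_0m+Z_j)\int_0^TN_{A_j}(t\vee\omega_j)\,\beta_jt^{\beta_j-1}\,dt\\
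&=\frac{128\kappa s}{m}(C_0m+Z_j)Z_j.
\end{aligned}$$
The first step is a change of variables. The second uses Lemma 5.2 with $\eta=s\rho$ and $v=\kappa s/m$, together with (4) and $2\beta_j\le1$.

**Conclusion.** If $Z_j\le b_jm$, Markov's inequality gives $Z_{j+1}\le b_{j+1}m$ with conditional probability at least $1-\delta/s$. Thus $Z_s\le b_sm<T$ with probability at least $1-\delta$.

On this event no term of $Z_s$ is truncated at $T$, because $\beta_s=1$. By (3),
$$\operatorname{tr}A_s\le C_0m+Z_s\le(C_0+b_s)m.\qquad∎$$

### 5.3 Upper Bound for Arbitrary Spectra

For a relative-error bound we construct a decoder. Each block solves the problem on the directions that it preserves and passes the remaining directions to the next block.

**Lemma 5.4 (Multilevel decoding).** Suppose that:

- $R$ is a stack of $\kappa$-sketches with $m_j/2\le m_{j+1}\le m_j$.
- $\mathcal U\subseteq\mathbb R^d$ is a fixed subspace of dimension $k\ge1$, with projector $P$.
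- $0<\delta\le1/2$ and $\epsilon_0:=16\kappa k/(\delta^2m_1)\le1$.
- $m_1\ge16\kappa(k/\delta)^{2^s/(2^s-1)}$.

Then there is a matrix $L$, determined by $R$ and $\mathcal U$ and with range in $\mathcal U$, with the following property. For each fixed $B$ and $\rho\ge0$, with probability at least $1-2\delta$,
$$\|(I-LR)B\|_F^2+\rho\|L\|_F^2\le(1+\epsilon_0)\|(I-P)B\|_F^2+\frac{8m}{\delta^2m_1}\,k\rho.$$
The fourth condition follows from the third when $2^s\ge\log_2(2k/\delta)$.

*Proof.* For the last sentence, note that in that case $(k/\delta)^{2^s/(2^s-1)}\le2k/\delta\le k/\delta^2$.

**The decoder.** Let $\mathcal U_1=\mathcal U$. Given $\mathcal U_j$, with projector $P_j$ and dimension $k_j$, regard $H_j=P_jS_j^\top S_jP_j$ as an operator on $\mathcal U_j$. Let $\mathcal U_{j+1}$ be the span of its eigenvectors with eigenvalue below $1/2$.

Let $H_j^\sharp$ invert $H_j$ on $\mathcal U_j\cap\mathcal U_{j+1}^\perp$ and vanish on the orthogonal complement of that space. Put $D_j=H_j^\sharp S_j^\top$. Then
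$$\|H_j^\sharp\|\le2,\qquad D_jS_jP_j=P_j-P_{j+1},\qquad\|D_j\|_F^2=\operatorname{tr}H_j^\sharp\le2k_j.\tag{5}$$

Let $J_j$ select the $j$-th block of $\mathbb R^m$. Define $L_0=0$,
$$L_j=(I-D_jS_j)L_{j-1}+\sqrt{m/m_j}\,D_jJ_j,$$
and $L=L_s$. The two summands occupy disjoint columns, and
$$I-L_jR=(I-D_jS_j)(I-L_{j-1}R).$$

**The dimensions.** Put $\Delta_j=S_j^\top S_j-I$, $m_{s+1}=m_s$ and $\chi_j=\kappa k_j/m_j$. Since $k_{j+1}\le4\|P_j\Delta_jP_j\|_F^2$, inequality (1) gives
$$\mathbb E_{j-1}\chi_{j+1}\le8\chi_j^2.$$
By Jensen's inequality, $M_j:=(8\chi_j)^{2^{1-j}}$ is a nonnegative supermartingale.

Put $\theta=\epsilon_0\delta/2\le1/2$, so that $M_1=\delta\theta$. Let $\mathcal E_j$ be the event that $M_1,\dots,M_j\le\theta$. It is determined by $S_1,\dots,S_{j-1}$. The maximal inequality for nonnegative supermartingales gives $\Pr[\mathcal E_{s+1}]\ge1-\delta$. On this event,
$$k_{s+1}\le\frac{m_1}{8\kappa}\theta^{2^s}=\Big(\frac k\delta\Big)^{2^s}\Big(\frac{8\kappa}{m_1}\Big)^{2^s-1}<1,$$
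so $P_{s+1}=0$.

**The error.** Define the block matrix $Y_j$ and the number $e_j$ by
$$Y_j=\big[(I-L_{j-1}R)B,\ \sqrt\rho\,L_{j-1}\big],\qquad e_j=\|(I-P_j)Y_j\|_F^2+\frac{\rho m}{2\kappa}.$$
By (5),
$$(I-P_{j+1})(I-D_jS_j)=(I-P_j)-H_j^\sharp P_j\Delta_j(I-P_j),$$
and the two terms on the right have orthogonal ranges. The range of $D_j$ is also orthogonal to $\mathcal U_{j+1}$. Therefore
$$e_{j+1}-e_j=\|H_j^\sharp P_j\Delta_j(I-P_j)Y_j\|_F^2+\frac{\rho m}{m_j}\|D_j\|_F^2\ge0.$$
By (1) and (5), $\mathbb E_{j-1}[e_{j+1}-e_j]\le4\chi_je_j$.

On $\mathcal E_j$ we have $4\chi_j\le\frac12\theta^{2^{j-1}}$, and these bounds sum to at most $\theta$. Induction gives $\mathbb E[e_j\mathbf 1_{\mathcal E_j}]\le\exp(\theta)e_1\le2e_1$. Hence
$$\mathbb E[(e_{s+1}-e_1)\mathbf 1_{\mathcal E_{s+1}}]\le\sum_{j=1}^s\mathbb E[(e_{j+1}-e_j)\mathbf 1_{\mathcal E_j}]\le2\theta e_1=\delta\epsilon_0e_1.$$
By Markov's inequality, with probability at least $1-2\delta$ we have both $P_{s+1}=0$ and $e_{s+1}\le(1+\epsilon_0)e_1$. Subtracting $\rho m/(2\kappa)$ gives the claim. ∎

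**Corollary 5.5 (Tapered stacks).** Let $R$ be as in Part 3 of Theorem 4.4, and let $c=\delta^2/(48\kappa)$. With probability at least $1-2\delta$,
$$\mathcal A(\rho)\le2\tau_{\lfloor cm\rfloor}+(2+24\delta^{-2})F_G(\rho).$$

*Proof.* Put $k=\min\{\lfloor cm\rfloor,N_G(\rho)\}$. Then $k\rho\le F_G(\rho)$ and $\tau_k\le\tau_{\lfloor cm\rfloor}+F_G(\rho)$. If $k=0$, use $\mathcal A(\rho)\le\tau_0$.

Otherwise, note that $m\le2m_1+s\le3m_1$. Thus $\epsilon_0\le1$ and $k/\delta\le m_1$, and Lemma 5.4 applies. Take $B=G^{1/2}$, and let $\mathcal U$ be spanned by the top $k$ eigenvectors of $G$. Lemma 5.1 then gives $\mathcal A(\rho)\le2\tau_k+24\delta^{-2}k\rho$. ∎

### 5.4 Lower Bound of Approximation Error

We construct independent sketches that all annihilate alternating vectors on $s$-dimensional cubes. Such a cube has $2^s$ vertices, which explains the threshold.

**Lemma 5.6 (Cube obstruction).** Fix block sizes $m_1,\dots,m_s$ with sum $m$. Let $d\ge2m$, $Q=2^s$ and $\delta\in(0,1)$. Let $g$ be the power of two in $(m,2m]$, and suppose that
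$$k_0:=\lceil16Qg^{1-1/Q}/\delta\rceil\le g.$$
Put $\mathcal K=\{k_0,2k_0,4k_0,\dots\}\cap[g]$ and $\nu_k=g\,(k/(4Qg))^Q$.

There are independent $4$-sketches of these sizes, identically distributed when the sizes agree, such that the following holds with probability at least $1-\delta$. The kernel of their stack contains a family of nonzero vectors with disjoint supports. For every $k\in\mathcal K$, at least $\nu_k/2$ of them are supported in $[k]$.

*Proof.* **Construction.** Let $\Gamma=\mathbb F_2^{\log_2g}$, and fix a bijection $\pi:[g]\to\Gamma$. For each block $j$, independently choose a uniform nonzero $u_j\in\Gamma$. Assign an independent uniform row in $[m_j]$ to each coset of $\{0,u_j\}$.

Send coordinate $i\le g$ to the row of the coset containing $\pi(i)$. Send the remaining coordinates to independent uniform rows. Use independent uniform signs throughout.

Two coordinates collide with probability at most $1/(g-1)+1/m_j\le2/m_j$. By Lemma 3.3, for every fixed $\pi$ the blocks are independent $4$-sketches. We bound the failure probability for a uniformly random $\pi$. Some fixed $\pi$ then does at least as well.

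**Kernel vectors.** The vectors $u_1,\dots,u_s$ are linearly dependent with probability at most $Q/g\le\delta/16$. Condition on linearly independent values. The cosets of their span partition $\Gamma$ into $g/Q$ cubes.

Call a cube *positive* if all its $Q$ coordinates have sign $+1$ in all $s$ blocks. This has probability $Q^{-Q}$. For a positive cube with base point $z$, form the vector whose entry at $\pi^{-1}(z+\sum_j\varepsilon_ju_j)$ is $(-1)^{\sum_j\varepsilon_j}$, for $\varepsilon\in\{0,1\}^s$. Its other entries are zero.

In block $j$, flipping $\varepsilon_j$ pairs coordinates that have the same row, the same sign and opposite entries. Every block therefore annihilates this vector.

**Counting.** Let $X_k$ count the positive cubes whose coordinates all lie in $[k]$. For $k\in\mathcal K$ we have $k\ge2Q$, so
$$\mathbb EX_k=\frac gQ\,Q^{-Q}\prod_{l=0}^{Q-1}\frac{k-l}{g-l}\ge\frac gQ\Big(\frac k{2Qg}\Big)^Q\ge\nu_k.$$
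The ratios $(k-l)/(g-l)$ are nonincreasing in $l$. Hence the indicators of distinct cubes have nonpositive covariance, and $\operatorname{Var}X_k\le\mathbb EX_k$. Chebyshev's inequality gives $\Pr[X_k<\nu_k/2]\le4/\nu_k$.

Finally, $\nu_{k_0}\ge(4/\delta)^Q\ge16/\delta$. The sum of these probabilities over $\mathcal K$ is therefore at most $8/\nu_{k_0}\le\delta/2$. ∎

**Corollary 5.7 (Sharpness).** Fix $s$ and $\delta$, let Assumption 4.3 hold, and let $m$ be sufficiently large. Apply the sketches of Lemma 5.6 in the eigenbasis of $G$. With probability at least $1-\delta$,
$$\mathcal A(0)=\Omega\big(m^{-a(1-2^{-s})}\big)\ \text{ if }a>2^s,\qquad\mathcal A(0)=\Omega(m^{1-a}\log m)\ \text{ if }a=2^s.$$

*Proof.* In this basis $G$ is diagonal, and $\ker K=G^{-1/2}\ker R$. So $\ker K$ contains orthonormal vectors $z_1,z_2,\dots$ with the supports given by Lemma 5.6. Let $i_l$ be the largest index in the support of $z_l$. Then
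$$\mathcal A(0)\ge\sum_lz_l^\top Gz_l\ge\sum_l\lambda_{i_l}.\tag{6}$$
Since $i^{-a}\ge\frac12\sum_{k\in\mathcal K,\,k\ge i}k^{-a}$, we obtain
$$\mathcal A(0)=\Omega\Big(\sum_{k\in\mathcal K}k^{-a}\nu_k\Big)=\Omega\Big(m^{1-Q}\sum_{k\in\mathcal K}k^{Q-a}\Big).$$
For $a>Q$, keep the term $k_0=\Theta(m^{1-1/Q})$. For $a=Q$, use $|\mathcal K|=\Omega(\log m)$. ∎

Inequality (6) also applies to one ordinary CountSketch with diagonal $G$. For large $C$, two of the first $C\sqrt m$ coordinates collide with probability close to one. This gives $\mathcal A(0)=\Omega(m^{-a/2})$.

## 6 Bias Error Bounds

This section compares the mean SGD trajectory with $\mathcal A$. Section 6.1 gives the upper bound and Section 6.2 the lower bound.

**Definition 6.1 (Bias error).** Put $\Pi_{i,t}(h)=\prod_{l=i+1}^t(1-\gamma_lh)$ and
$$\mathsf{Bias}:=\operatorname{tr}[G\,\Pi_{0,n}(K)^2].$$

This quantity includes the approximation error, since $\Pi_{0,n}(0)=1$.

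### 6.1 Upper Bound of the Bias Term

**Lemma 6.2.** If $\gamma\|K\|\le1$, then $\mathsf{Bias}\le\mathcal A(\rho)$.

*Proof.* The first $n_{\rm eff}$ steps have size $\gamma$. So for $0\le h\le1/\gamma$,
$$\Pi_{0,n}(h)^2\le e^{-2h/\rho}\le\rho/(h+\rho).$$
Apply this inequality to $K$ and take the trace against $G$. ∎

### 6.2 Lower Bound of the Bias Term

**Lemma 6.3.** We always have $\mathsf{Bias}\ge\mathcal A(0)$. Moreover, outside an event of probability at most $\delta$, the condition $\gamma\|K\|\le1$ implies
$$\mathsf{Bias}\ge\tfrac12\sum_{i:\lambda_i\le\delta\rho/8}\lambda_i.$$

*Proof.* The first claim follows from $\Pi_{0,n}(K)^2\succeq P_0$.

Since $\sum_t\gamma_t\le2/\rho$, we have $\Pi_{0,n}(h)^2\ge1-4h/\rho$ on $[0,1/\gamma]$. Work in the eigenbasis of $G$, and let $\mathcal I=\{i:\lambda_i\le\delta\rho/8\}$. Dropping the nonnegative diagonal terms outside $\mathcal I$ gives
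$$\mathsf{Bias}\ge\sum_{i\in\mathcal I}\lambda_i-\frac4\rho\sum_{i\in\mathcal I}\lambda_iK_{ii}.$$
Because $\mathbb EK_{ii}=\lambda_i$, the subtracted term has mean at most $\frac\delta2\sum_{i\in\mathcal I}\lambda_i$. Markov's inequality finishes the proof. ∎

## 7 Excess Error

It remains to bound the fluctuation of SGD around its mean. The sketch is fixed throughout this section.

**Lemma 7.1 (Fluctuation of SGD).** Suppose that Assumptions 4.1 and 4.2 hold and $\alpha\gamma\operatorname{tr}K\le1/2$. For an absolute constant $C$,
$$\mathsf{Bias}\le\mathcal R\le\mathsf{Bias}+C\alpha\gamma(\sigma^2+\operatorname{tr}G)F_K(\rho).$$

*Proof.* **Decomposition.** Put
$$U_t=G^{1/2}(W^*-R^\top V_t),\qquad w_t=G^{-1/2}\phi(x_t),\qquad r_t=U_{t-1}^\top w_t+\xi_t.$$
Then $\mathcal L_R(V_t)=\sigma^2+\|U_t\|_F^2$, and Definition 3.5 becomes
$$U_t=(I-\gamma_tK)U_{t-1}-\gamma_tK\zeta_t,\qquad\zeta_t:=w_tr_t^\top-U_{t-1}.$$
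Condition on $W^*$ and the first $t-1$ examples. Then $\zeta_t$ has mean zero, and for each unit vector $u$,
$$\mathbb E\|\zeta_t^\top u\|^2\le\mathbb E\big[\langle u,w_t\rangle^2\|r_t\|^2\big]\le\sigma^2+\alpha\|U_{t-1}\|_F^2\le\alpha\mathcal L_R(V_{t-1}).$$
The second step applies Cauchy–Schwarz and Assumption 4.1 to each column of $U_{t-1}$.

Let $\ell_t=\mathbb E\mathcal L_R(V_t)$ and $f_t(h)=\sum_{i\le t}\gamma_i^2h^2\Pi_{i,t}(h)^2$. Unroll the recursion, and use orthogonality of martingale differences and $\mathbb EU_0U_0^\top=G$. This gives
$$0\le\ell_t-\sigma^2-\operatorname{tr}[G\,\Pi_{0,t}(K)^2]\le\alpha\big(\max_{i<t}\ell_i\big)\operatorname{tr}f_t(K).\tag{7}$$

**A uniform bound.** The identity $\gamma_ih\,\Pi_{i,t}(h)=\Pi_{i,t}(h)-\Pi_{i-1,t}(h)$ telescopes, so $f_t(h)\le\gamma h$ on $[0,1/\gamma]$. By (7),
$$\ell_t\le\sigma^2+\operatorname{tr}G+\tfrac12\max_{i<t}\ell_i.$$
Induction gives $\ell_t\le2(\sigma^2+\operatorname{tr}G)$ for all $t$.

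**The last iterate.** Fix $0\le h\le1/(2\gamma)$ and put $z_j=2^{-j}h/\rho$. Call the steps of size $2^{-j}\gamma$ phase $j$. If phase $j+1$ has its full length $n_{\rm eff}$, then phase $j$ contributes at most $z_j^2e^{-z_j}/n_{\rm eff}$ to $f_n(h)$.

Every other phase has $j\ge\lfloor n/n_{\rm eff}\rfloor-1\ge\log_2n-2$, and so $z_j\le2$. It contributes at most $z_j^2/n_{\rm eff}\le e^2z_j^2e^{-z_j}/n_{\rm eff}$. Therefore
$$f_n(h)\le\frac{e^2}{n_{\rm eff}}\sum_{j\ge0}z_j^2e^{-z_j}\le\frac{C'}{n_{\rm eff}}\min\{1,h/\rho\}=C'\gamma\min\{h,\rho\}$$
for an absolute constant $C'$. Substituting this and the uniform bound into (7) with $t=n$ proves the lemma. ∎

## 8 Conclusion

For sketches known only through their inner-product variance, the number of independent blocks determines the worst-case scaling exponent. With $s$ blocks, the Gaussian law is guaranteed exactly when $a<2^s$. A doubly logarithmic number of blocks handles every spectrum and gives relative-error regression with linearly many rows. For polynomial kernels, this replaces the dense sketch of [CGL+25] by one that is fast to apply.

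Three questions remain open. At $a=2^s$, our upper and lower bounds differ by a power of $\log m$. Our lower bounds concern the worst member of the class, so a particular construction, such as a stack of two TensorSketches, may do better. Finally, we used the isotropic prior of [CGL+25], and the threshold may change under other source conditions.
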